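\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title[Duality without perfectness]{A short proof of transport duality without perfectness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\X,\mathcal{F},\mu)$ and $(\Y,\mathcal{G},\nu)$ be probability spaces, and let the cost $c:\X\times\Y\rightarrow\mathbb{R}$ lie between two sums of integrable functions of one variable. For metric spaces and separable $\mu$, Rigo obtained Monge-Kantorovich duality under continuity or semicontinuity assumptions on $c$, with neither marginal required to be perfect. We derive these results from one elementary argument. The cost is written as a supremum of countably many weighted rectangles, and a dual pair is found by splitting the weight of each rectangle between its two sides. The tools are separation of convex sets in $\mathbb{R}^d$, compactness of a countable product of intervals, and monotone convergence. The argument also removes the boundedness assumptions made for costs which are continuous in one variable only.
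\end{abstract}

\maketitle

\section{Introduction}

We fix two probability spaces $(\X,\mathcal{F},\mu)$ and $(\Y,\mathcal{G},\nu)$, put $\mathcal{H}=\mathcal{F}\otimes\mathcal{G}$, and call $\Gamma(\mu,\nu)$ the set of probabilities on $\mathcal{H}$ whose marginals are $\mu$ and $\nu$. Integrals are written $\mu(f)=\int f\,d\mu$. Members of $L_1(\mu)$ and $L_1(\nu)$ are everywhere defined real functions, not equivalence classes. The symbol $f+g$ stands for $(x,y)\mapsto f(x)+g(y)$, and
\begin{gather*}
L=\{f+g:f\in L_1(\mu),\,g\in L_1(\nu)\}.
\end{gather*}
The costs $c:\X\times\Y\rightarrow\mathbb{R}$ of interest satisfy
\begin{gather}\label{bound}
f_1+g_1\le c\le f_2+g_2\qquad\text{for some }f_1+g_1,\ f_2+g_2\in L.
\end{gather}
When such a cost is measurable (see Section \ref{prel}), its primal and dual values are
\begin{align*}
\alpha(c)&=\inf_{P\in\Gamma(\mu,\nu)}P(c), & \beta(c)&=\sup\{\mu(f)+\nu(g):f+g\in L,\ f+g\le c\},\\
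\alpha^*(c)&=\sup_{P\in\Gamma(\mu,\nu)}P(c), & \beta^*(c)&=\inf\{\mu(f)+\nu(g):f+g\in L,\ f+g\ge c\}.
\end{align*}
The constraints are imposed at every point. Integrating them gives $\beta(c)\le\alpha(c)$ and $\alpha^*(c)\le\beta^*(c)$, and the duality problem asks when
\begin{gather}\label{goal}
\alpha(c)=\beta(c)\quad\text{and}\quad\alpha^*(c)=\beta^*(c).
\end{gather}

For the history of this problem we refer to \cite{KEL} and \cite{VIL}. Ramachandran and R\"uschendorf \cite{RR} established \eqref{goal} for measurable costs when one marginal is perfect. For measures which are not tight, Bachir \cite{BAC} obtains duality over a generalized class of couplings. The work closest to ours is that of Rigo \cite{RIGO}, who keeps $\Gamma(\mu,\nu)$ and trades perfectness for regularity of the cost. His main result \cite[Theorems 7--9]{RIGO} concerns metric spaces with their Borel $\sigma$-fields. Up to an exchange of the two spaces, it says that, if $\mu$ is separable and \eqref{bound} holds, then:

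\begin{itemize}
\item[(A)] $\alpha^*(c)=\beta^*(c)$ for lower semicontinuous $c$, and $\alpha(c)=\beta(c)$ for upper semicontinuous $c$;
\item[(B)] for $c$ continuous in $x$ and measurable in $y$, one has $\alpha^*(c)=\beta^*(c)$ if $c$ is bounded below, and $\alpha(c)=\beta(c)$ if $c$ is bounded above;
\item[(C)] both equalities hold for $c$ continuous in each variable separately.
\end{itemize}

The proof of (B) and (C) in \cite{RIGO} has three stages. The theorem of \cite{RR} is applied to a discretized marginal. Next, $\beta^*$ is shown to be continuous along increasing sequences, by weak compactness in $L_1$, passage to convex combinations, and a truncation estimate. Finally, $c$ is approximated by Lipschitz inf-convolutions, after a $c$-transform in case (C). Statement (A) is given there without proof.

This note proves (A), (B) and (C) together, with none of those tools.

The idea is as follows. To have $f+g\ge r$ on a rectangle $A\times B$, it is enough to pick $s\in[0,r]$ and ask that $f\ge s$ on $A$ and $g\ge r-s$ on $B$. For nonnegative $f$ and $g$, nothing is lost in this way. So, if $c$ is a supremum of countably many functions $r_k1_{A_k\times B_k}$, the unknown of the dual problem becomes a point of $\prod_k[0,r_k]$. This space is compact, whatever the marginals are and whether or not $c$ is bounded. Duality then follows from the case of a finite matrix, which we prove directly.

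The outcome is Theorem \ref{main}, valid on arbitrary probability spaces. It yields (A)--(C) in Theorem \ref{metric}, where the boundedness assumptions of (B) disappear. It also yields the abstract duality theorems of \cite{RIGO}. We make no claim about general measurable costs with two non-perfect marginals.

Several ingredients are borrowed. Approximation from below by finitely many rectangles, and the lifting of a discrete plan through products of conditional measures, are both used in \cite{RIGO}; the lifting is classical. Countable unions of rectangles, taken modulo null sets of the marginals, are the $\omega$-open sets of \cite{EKS} and the virtually open sets of \cite{VZP}. A lower semicontinuous cost is recovered from its infima over basic rectangles in \cite{BP}. Our passage from finite to infinite follows the familiar pattern of the de Bruijn--Erd\H{o}s theorem \cite{DBE}. What we add is the choice of the splitting numbers as the variables to which compactness is applied. It replaces the arguments by weak compactness, or by Koml\'os' theorem, found in \cite[Lemma 1]{RIGO} (which builds on \cite{HS}) and in \cite[Section 2.5]{VZP}.

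\section{Preliminaries}\label{prel}

By a {\em rectangle} we mean a set $A\times B$, possibly empty, with $A\in\mathcal{F}$ and $B\in\mathcal{G}$. It is {\em full} if $\mu(A)=\nu(B)=1$, in which case every $P\in\Gamma(\mu,\nu)$ gives it mass 1. We denote by $\mathcal{U}$ the class of countable unions of rectangles. This class is closed under countable unions and finite intersections.

Let $M$ consist of those $c$ which satisfy \eqref{bound} and for which $c\,1_R$ is $\mathcal{H}$-measurable for some full rectangle $R$. As in \cite[Subsection 3.2]{RIGO}, for $c\in M$ the integral $P(c)$ refers to the completion of $P$. Since $\alpha(c)=-\alpha^*(-c)$ and $\beta(c)=-\beta^*(-c)$, we may concentrate on $\alpha^*$ and $\beta^*$.

We use two lemmas. The first is the textbook duality for a finite transportation problem, proved here by the usual separation argument.

\begin{lemma}\label{finite}
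Let $\{E_i\}\subset\mathcal{F}$ and $\{F_j\}\subset\mathcal{G}$ be finite partitions of $\X$ and $\Y$ into nonempty sets, and let $h$ take a constant value $h_{ij}\ge 0$ on each $E_i\times F_j$. For every $t>\alpha^*(h)$, there is $u+v\in L$ such that
\begin{gather*}
u\ge 0,\quad v\ge 0,\quad u+v\ge h,\quad\mu(u)+\nu(v)=t.
\end{gather*}
\end{lemma}

\begin{proof}
As $p=(p_{ij})$ ranges over the nonnegative matrices of total sum 1, the triples
\begin{gather*}
\Bigl(\text{row sums of }p,\ \text{column sums of }p,\ \sum_{i,j}p_{ij}h_{ij}\Bigr)
\end{gather*}
form a compact convex subset $K$ of a Euclidean space. Put $a=(\mu(E_i))_i$ and $b=(\nu(F_j))_j$. If $p$ has row sums $a$ and column sums $b$, then
\begin{gather*}
P=\sum_{p_{ij}>0}p_{ij}\;\mu(\cdot\mid E_i)\times\nu(\cdot\mid F_j)
\end{gather*}
belongs to $\Gamma(\mu,\nu)$, so that $\sum p_{ij}h_{ij}=P(h)<t$. Thus $(a,b,t)\notin K$, and some linear functional $(u,v,-w)$ is strictly larger on $K$ than at $(a,b,t)$. Regard the vectors $u$ and $v$ as functions, constant on each $E_i$ and each $F_j$. Testing the functional on the matrices with an entry equal to 1, we get
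\begin{gather}\label{sep}
u+v-w\,h>\mu(u)+\nu(v)-w\,t\qquad\text{on }\X\times\Y.
\end{gather}
Integration against $\mu\times\nu$ gives $w\,[t-(\mu\times\nu)(h)]>0$. Hence $w>0$, and we rescale so that $w=1$. Adding constants to $u$ and $v$ does not affect \eqref{sep}, so we can arrange that $\min u=0$ and $\mu(u)+\nu(v)=t$. Now \eqref{sep} reads $u+v>h$. Evaluating it at a zero of $u$ shows that $v\ge 0$.
\end{proof}

The second lemma says that the dual constraint need only be checked on a full rectangle.

\begin{lemma}\label{null}
If $c\in M$, $f+g\in L$ and $f+g\ge c$ on a full rectangle $A\times B$, then $\beta^*(c)\le\mu(f)+\nu(g)$.
\end{lemma}

\begin{proof}
With $f_2$ and $g_2$ as in \eqref{bound} and $m\ge 1$, let
\begin{gather*}
u_m=\begin{cases}f\vee(f_2-m)&\text{on }A,\\ f_2+m&\text{on }A^c,\end{cases}
\qquad
v_m=\begin{cases}g\vee(g_2-m)&\text{on }B,\\ g_2+m&\text{on }B^c.\end{cases}
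\end{gather*}
Then $u_m+v_m\ge f+g$ on $A\times B$, while $u_m+v_m\ge f_2+g_2$ elsewhere. Therefore $\beta^*(c)\le\mu(u_m)+\nu(v_m)$. As $m\rightarrow\infty$, the right side tends to $\mu(f)+\nu(g)$ by dominated convergence.
\end{proof}

\section{Duality for arbitrary marginals}

We first prove the general criterion, and then verify it on metric spaces.

\subsection{The abstract case}

\begin{theorem}\label{main}
Suppose that $c$ satisfies \eqref{bound} and that, for some full rectangle $R$,
\begin{gather}\label{rect}
R\cap\{c>r\}\in\mathcal{U}\qquad\text{for all }r\in\mathbb{R}.
\end{gather}
Then $c\in M$ and $\alpha^*(c)=\beta^*(c)$.
\end{theorem}

\begin{proof}
By \eqref{rect}, $c\,1_R$ is $\mathcal{H}$-measurable, so $c\in M$. The identity
\begin{gather*}
\{c-f_1-g_1>r\}=\bigcup_{a,b\in\mathbb{Q}}\{c>r+a+b\}\cap\bigl(\{f_1<a\}\times\{g_1<b\}\bigr)
\end{gather*}
shows that $c-f_1-g_1$ also satisfies \eqref{rect}. Subtracting $f_1+g_1$ shifts $\alpha^*$ and $\beta^*$ by the same constant, so we may assume $c\ge 0$. For each rational $r\ge 0$, write $R\cap\{c>r\}$ as the union of a sequence of rectangles, and give each of them the weight $r$. Listing all these weighted rectangles in one sequence, we have
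\begin{gather}\label{rep}
c\,1_R=\sup_{k\ge 1}\,r_k\,1_{A_k\times B_k}.
\end{gather}

Fix $t>\alpha^*(c)$. For $n\ge 1$ and $s$ in the compact space $S=\prod_k[0,r_k]$, put
\begin{gather*}
\phi_{n,s}=\max_{k\le n}\,s_k1_{A_k},\qquad\psi_{n,s}=\max_{k\le n}\,(r_k-s_k)1_{B_k},
\\S_n=\bigl\{s\in S:\mu(\phi_{n,s})+\nu(\psi_{n,s})\le t\bigr\}.
\end{gather*}
The sets $S_n$ decrease with $n$. They are closed, since replacing $s$ by $s'$ changes each of the two integrals by at most $\max_{k\le n}\abs{s_k-s_k'}$.

They are also nonempty. Indeed, $h=\max_{k\le n}r_k1_{A_k\times B_k}$ satisfies $0\le h\le c$, so that $\alpha^*(h)<t$. Take $u$ and $v$ from Lemma \ref{finite}, applied to the partitions generated by $A_1,\ldots,A_n$ and by $B_1,\ldots,B_n$. Define $s\in S$ by
\begin{gather*}
s_k=r_k\wedge\inf_{A_k}u\qquad(\inf\emptyset=+\infty).
\end{gather*}
Clearly $\phi_{n,s}\le u$. If $k\le n$ and $y\in B_k$, the number $r_k-v(y)$ is at most $r_k$, and it is at most $u(x)$ for every $x\in A_k$. Thus $r_k-v(y)\le s_k$, which proves $\psi_{n,s}\le v$. Hence $s\in S_n$.

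By compactness, there is $s\in\bigcap_nS_n$. Let $f=\sup_n\phi_{n,s}$ and $g=\sup_n\psi_{n,s}$. Monotone convergence gives $\mu(f)+\nu(g)\le t$. On $A_k\times B_k$ we have
\begin{gather*}
f+g\ge s_k+(r_k-s_k)=r_k,
\end{gather*}
so $f+g\ge c$ on $R$ by \eqref{rep}. Redefine $f$ and $g$ to be 0 on the null sets where they are infinite. The inequality $f+g\ge c$ persists on a smaller full rectangle, and Lemma \ref{null} gives $\beta^*(c)\le t$. It remains to let $t\downarrow\alpha^*(c)$.
\end{proof}

The next corollary recovers Theorems 3 and 4 of \cite{RIGO}. It is not needed for the metric case.

\begin{corollary}\label{abs}
{\rm (i)} Let $c$ be $\mathcal{H}$-measurable and satisfy \eqref{bound}. Suppose that, for each $n\ge 1$, the space $\X$ has a countable measurable partition $\{A_{n,0},A_{n,1},\ldots\}$ with $\mu(A_{n,0})=0$ and
\begin{gather*}
\abs{c(x,y)-c(z,y)}\le 1/n\qquad\text{for all }i>0,\ x,z\in A_{n,i},\ y\in\Y.
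\end{gather*}
Then \eqref{goal} holds.

{\rm (ii)} Let $H=\bigcup_k(A_k\times B_k)$ be a countable union of rectangles. Then $\alpha^*(1_H)=\beta^*(1_H)$ and $\alpha(1_{H^c})=\beta(1_{H^c})$. If $\mu(\limsup_kA_k)=0$ or $\nu(\limsup_kB_k)=0$, then also $\alpha(1_H)=\beta(1_H)$.
\end{corollary}

\begin{proof}
(i) Discard the empty cells with $i>0$, pick $x_{n,i}\in A_{n,i}$ in the others, and let $R=\bigl(\bigcap_nA_{n,0}^c\bigr)\times\Y$. Then
\begin{gather*}
R\cap\{c>r\}=R\cap\bigcup_{n,i\ge 1}\Bigl(A_{n,i}\times\{y:c(x_{n,i},y)>r+1/n\}\Bigr).
\end{gather*}
The inclusion $\supset$ is immediate; for $\subset$, choose $n$ with $c(x,y)>r+2/n$. So Theorem \ref{main} applies to $c$, and likewise to $-c$.

(ii) Theorem \ref{main} applies to $1_H$ and to $1_H-1=-1_{H^c}$. Suppose, say, that $\mu(\limsup_kA_k)=0$. For $x\notin\limsup_kA_k$, the set $\{k:x\in A_k\}$ is finite and determines $1_H(x,\cdot)$. Sorting the points $x$ according to this finite set gives a countable partition as in (i).
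\end{proof}

\subsection{The metric case}

From now on, $\X$ and $\Y$ are metric spaces equipped with their Borel $\sigma$-fields. A Borel probability is {\em separable} if it gives mass 1 to a separable Borel set.

\begin{theorem}\label{metric}
Let $c$ satisfy \eqref{bound} and let $\mu$ be separable.
\begin{itemize}
\item[(i)] If $c$ is lower semicontinuous on $\X\times\Y$, then $\alpha^*(c)=\beta^*(c)$. If $c$ is upper semicontinuous, then $\alpha(c)=\beta(c)$.
\item[(ii)] If $c(\cdot,y)$ is continuous for every $y$ and $c(x,\cdot)$ is measurable for every $x$, then $\alpha(c)=\beta(c)$ and $\alpha^*(c)=\beta^*(c)$.
\end{itemize}
In each case $c\in M$. The same statements hold with the two spaces exchanged.
\end{theorem}

\begin{proof}
Take a separable Borel set $A$ with $\mu(A)=1$, and a countable base $\{U_n\}$ of nonempty sets for its relative topology. Each $U_n$ is Borel in $\X$. Passing to $-c$ for the claims about $\alpha$, we only have to verify \eqref{rect} with $R=A\times\Y$. Given $r\in\mathbb{R}$, we therefore look for sets $V_n\in\mathcal{G}$ such that
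\begin{gather}\label{base}
(A\times\Y)\cap\{c>r\}=\bigcup_n\,(U_n\times V_n).
\end{gather}

If $c$ is lower semicontinuous, let $V_n$ be the union of all open $V\subset\Y$ such that $c>r$ on $U_n\times V$. Then $V_n$ is open, and \eqref{base} holds because $\{c>r\}$ is open in the product topology.

In case (ii), let $V_n=\{y:\inf_{x\in U_n}c(x,y)>r\}$. By continuity in $x$, the infimum can be taken over a fixed countable dense subset of $U_n$, so $V_n\in\mathcal{G}$. Plainly $c>r$ on $U_n\times V_n$. Conversely, if $x\in A$ and $c(x,y)>r'>r$, then $c(\cdot,y)>r'$ on some $U_n$ containing $x$, and so $y\in V_n$. This proves \eqref{base}.
\end{proof}

We end with some consequences of Theorem \ref{metric} and of its proof.

\begin{itemize}

\item Part (i) is statement (A). Part (ii) contains (B) and (C), and shows that no boundedness beyond \eqref{bound} is needed in (B). Together with the exchanged version, this covers every case of \cite[Theorems 7--9]{RIGO}.

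\item The proof of (ii) never uses the metric of $\Y$. In that part, $(\Y,\mathcal{G},\nu)$ may be any probability space.

\item The only couplings used are those in the proof of Lemma \ref{finite}. Hence, under the assumptions of Theorem \ref{main}, the supremum $\alpha^*(c)$ is unchanged if restricted to couplings whose density with respect to $\mu\times\nu$ is a finite linear combination of indicators of rectangles.

\end{itemize}

\begin{thebibliography}{99}

\bibitem{BAC} Bachir M. (2025) Monge-Kantorovich's duality for separable Baire measures in completely regular Hausdorff spaces, arXiv:2503.03929.

\bibitem{BP} Beiglb\"ock M., Pratelli A. (2012) Duality for rectified cost functions, {\em Calc. Var. Partial Differential Equations}, 45, 27--41; arXiv:1009.1825.

\bibitem{DBE} de Bruijn N.G., Erd\H{o}s P. (1951) A colour problem for infinite graphs and a problem in the theory of relations, {\em Indag. Math.}, 13, 371--373.

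\bibitem{EKS} Erdos J.A., Katavolos A., Shulman V.S. (1998) Rank one subspaces of bimodules over maximal abelian selfadjoint algebras, {\em J. Funct. Anal.}, 157, 554--587.

\bibitem{HS} Haydon R., Shulman V. (1996) On a measure-theoretic problem of Arveson, {\em Proc. Amer. Math. Soc.}, 124, 497--503.

\bibitem{KEL} Kellerer H.G. (1984) Duality theorems for marginal problems, {\em Z. Wahrscheinlichkeitstheorie Verw. Geb.}, 67, 399--432.

\bibitem{RR} Ramachandran D., R\"uschendorf L. (1995) A general duality theorem for marginal problems, {\em Probab. Theory Related Fields}, 101, 311--319.

\bibitem{RIGO} Rigo P. (2019) A note on duality theorems in mass transportation, arXiv:1907.07059.

\bibitem{VZP} Vershik A.M., Zatitskiy P.B., Petrov F.V. (2014) Virtual continuity of measurable functions and its applications, {\em Russian Math. Surveys}, 69, 1031--1063; arXiv:1410.0898.

\bibitem{VIL} Villani C. (2009) {\em Optimal transport, old and new}, Springer, Berlin.

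\end{thebibliography}

\end{document}
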